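# RecEq: Recovering the Hidden Optimization Problem of Contractive ReLU Equilibrium Models with Gaussian Input Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization induced equilibrium models (OptEqs) are regarded as interpretable because their features solve a hidden optimization problem. We ask whether this problem can be recovered from exact queries to one scalar output. We consider ReLU models with an arbitrary recurrent matrix of norm at most a fixed $m<1$, a generic readout, and independent Gaussian input weights. The input dimension need only be logarithmic in the width. Suppose that the coupling graph is connected and that every neuron is both on and off with at least inverse polynomial probability. Then our algorithm, RecEq, recovers the hidden objective exactly with high probability, up to permutation and positive scaling. Without these two conditions, it still returns an OptEq that reproduces the output at any given unit input with high probability. It runs in polynomial time, with an exponent depending on $m$. The main tool is a rigidity theorem: the directions in which the output bends determine the linear span of all hidden features. We also show that the logarithmic bound on the dimension is optimal up to a $\log\log$ factor.

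## 1 Introduction

A trained network is usually understood only as a list of weights. OptEqs (Xie et al., 2021) offer a more informative description. With the ReLU activation $\sigma$, an OptEq maps an input $x\in\mathbb R^d$ to a state $z\in\mathbb R^n$ and an output by

$$z=\sigma(Az+Ux+b),\qquad f(x)=c^\top z+b_c, \tag{1}$$

where $A=W^\top W$ and $\|W\|_2<1$. The state is the unique solution of the hidden optimization problem

$$\min_{z\ge0}\ G(z;x)=\tfrac12 z^\top(I-A)z-\langle Ux+b,z\rangle . \tag{2}$$

MOptEq (Li et al., 2021) and KerDEQ (Anonymous) treat this problem as the explanation of the model, and obtain new architectures by changing it.

A user of the model sees only $f$. If unrelated objectives produced the same output, problem (2) would describe one parametrization of the predictor and little else. If $f$ determined the objective but no efficient procedure could find it, the explanation would be out of an outside observer's reach. We therefore ask whether the hidden problem can be computed from $f$.

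Extraction methods for feedforward networks do not answer this question. They begin with the first layer, whose neurons switch on hyperplanes, and remove one layer at a time. An equilibrium model has no first layer, and each switching surface can be bent by every other neuron. When $n>d$, the input also cannot control the neurons separately.

We work in the setting of KerDEQ's calibration analysis, where $W$ is arbitrary subject to a norm bound and $U$ is Gaussian. Our approach recovers all neurons together. The output is piecewise affine, and the functions whose jumps are parallel to those of $f$ form a space that can be computed by linear algebra. This space contains every hidden feature. We prove that, on a suitable set of inputs, it contains only their linear combinations and affine functions. Our contributions are as follows.

- For fixed $m<1$, $\|A\|_2\le m$, a generic readout and $d\ge C(m)\log n$, we recover problem (2) in polynomial time from exact, nonadaptive queries. This needs a connected coupling graph and neurons that switch with inverse polynomial probability.
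- Without those last two conditions, and even for nonsymmetric $A$, we recover a model that agrees exactly with $f$ at any fixed unit input with high probability.
- We show that the hidden problem can be unidentifiable when $d$ is a small multiple of $\log n/\log\log n$.

The results concern the linear kernel of problem (2). They do not cover KerDEQ's Gaussian kernel, whose output is not piecewise affine.

## 2 Related Works

### 2.1 Implicit Models and Inverse Optimization

Deep equilibrium models were introduced by Bai et al. (2019), and Winston & Kolter (2020) gave a well-posed monotone parametrization. Inverse optimization infers an objective from observed optimal decisions (Keshavarz et al., 2011). Elmachtoub et al. (2026) study model extraction from such decisions. In our setting the decision $z$ is hidden, and only one unknown linear functional of it is observed.

### 2.2 Extraction and Identifiability of ReLU Networks

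Polynomial-time query algorithms are known for one hidden layer (Milli et al., 2019; Chen et al., 2021). Daniely & Granot (2023) handle two hidden layers in general position when the first is no wider than the input. The attacks of Carlini et al. (2020) and Canales-Martínez et al. (2024) reach deeper networks under heuristic assumptions. Their main difficulty is deciding on which side of its switching surface a neuron is active.

Phuong & Lampert (2020), Rolnick & Kording (2020) and Grigsby et al. (2023) prove identifiability results for feedforward networks. The last two use crossings of switching surfaces, as we do. We know of no earlier polynomial-time extraction guarantee for ReLU equilibrium models.

Several of our tools are classical. Integrating locally balanced jumps is the idea of the Maxwell–Cremona correspondence (see Rybnikov, 1999). Billera (1989) describes piecewise linear functions on simplicial complexes by their vertex coefficients. Kenyon & Pemantle (2014) reconstruct a matrix from minors attached to a planar tiling. Exchanging complementary variables is a principal pivot (Cottle et al., 1992). Our main step lifts jumps observed in $\mathbb R^d$ to the unobserved space $\mathbb R^n$, where the activation regions are simplicial cones.

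## 3 Recovering OptEqs from Their Outputs

### 3.1 Formulation and Main Result

We allow any $A$ with $\|A\|_2\le m<1$ in Eqn (1), and assume $n\ge2$. Put

$$\kappa=\frac1{1-m},\qquad q=Ux+b,\qquad s=Az+q,\qquad w=\sigma(-s).$$

Then Eqn (1) is equivalent to

$$w=(I-A)z-q,\qquad z,w\ge0,\qquad z_jw_j=0\ \text{ for all }j. \tag{3}$$

We call the functions $z_j(x)$ and $w_j(x)$ the two *features* of neuron $j$. For an OptEq, $w$ is the Lagrange multiplier of problem (2).

The *pattern* at $x$ is the diagonal $0/1$ matrix $D$ that marks the neurons with $s_j>0$. At such a point,

$$s=R_Dq,\qquad z=DR_Dq,\qquad R_D=(I-AD)^{-1}.$$

We use four further definitions.

- The readout $c$ is *visible* if $c^\top(I-DA)^{-1}$ has no zero entry for any diagonal $0/1$ matrix $D$. This excludes only finitely many hyperplanes.
- Neuron $j$ is *$\delta$-active* if $\delta\le\mathbb P_U(s_j(x)>0)\le1-\delta$ for a unit vector $x$. For Gaussian $U$, the choice of $x$ does not matter.
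- The *coupling graph* of a symmetric $A$ joins $i\ne j$ when $A_{ij}\ne0$.
- Let $x_0$ be the first coordinate vector of $\mathbb R^d$. The model *frozen outside $J$* replaces the activation of each neuron $l\notin J$ by the identity if $s_l(x_0)>0$, and by zero otherwise.

The frozen model is still a contraction, and we call its output $f^J$. Eliminating its frozen neurons leaves a system of the form (3) in $(z_J,w_J)$ and adds an affine term to the readout.

Queries return exact values of $f$. Arithmetic operations and comparisons have unit cost.

**Theorem 1.** *Let $0<m<1$, $0<\delta\le1/2$ and $N=nd/\delta$. There is a constant $C=O(\kappa^8)$ such that the following holds whenever $d\ge C\log N$.*

*Fix any $A$ with $\|A\|_2\le m$, any $b,b_c$, and any visible $c$. Then draw $U$ with independent $\mathcal N(0,1)$ entries. Algorithm 1, given $n,d,m,\delta$, uses at most $N^C$ nonadaptive queries and operations. With probability at least $1-\delta$, there is a set $J$ containing all $\delta$-active neurons for which the following statements hold.*

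*(a) The algorithm returns the system and readout of the model frozen outside $J$. They are exact up to reordering neurons, positively rescaling features, and exchanging the two features of some neurons.*

*(b) If $A=W^\top W$, it also returns an OptEq of width at most $n+2$ that computes $f^J$ on all of $\mathbb R^d$.*

*(c) If moreover all neurons are $\delta$-active and the coupling graph is connected, this OptEq computes $f$. Its objective is $\lambda G(Tz;x)$ and its readout is $T^\top c$, where $\lambda>0$ and $T$ is a permutation matrix times a positive diagonal matrix.*

The ambiguity in (c) cannot be removed, because $\lambda$ and $T$ do not affect the output. For prediction, no assumption on activity is needed.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every fixed unit vector $x$, the returned model outputs exactly $f(x)$ with probability at least $1-(2n+1)\delta$.*

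**Remark 1.** Real arithmetic can be avoided. Suppose that $A,b,c,b_c$ are rational and $U$ is rounded to $n+C\log N$ binary places. Then the algorithm has polynomial bit complexity for fixed $m$, and fails with probability at most $2\delta$.

All proofs are in the Appendix.

### 3.2 Structure of the Queries

Let $o$ be the second coordinate vector of $\mathbb R^d$. Among the remaining coordinates, choose four disjoint blocks whose sizes $k_1,\dots,k_4$ are perfect squares. Let $V_r$ be the set of unit vectors supported on block $r$ with entries $\pm k_r^{-1/2}$.

For orthogonal unit vectors $x$ and $v$, the *arc* from $x$ to $v$ is $\cos\theta\,x+\sin\theta\,v$ with $0\le\theta\le\pi/2$. To cut it into $T$ steps, we use the angles $2\arctan(i/T)$ for $0\le i\le T$ and join consecutive points by edges. Each step has length at most $2/T$, and all query points are rational. Define:

- $X_1$: the graph of all arcs from $x_0$ to $V_1$, each cut into $T_1$ steps;
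- $X_2$: the set $X_1\cup V_2$;
- $X_3$: the graph of all arcs from $X_2$ to $V_3$, each cut into $T_2$ steps.

The graphs $X_1$ and $X_3$ are connected, and $X_1\subset X_2\subset X_3$ as sets.

Each pair $(x,v)\in X_3\times V_4$ has a *patch*

$$\cos\varphi\,(\cos\theta\,x+\sin\theta\,v)+\sin\varphi\,o,\qquad 0\le\theta,\varphi\le\pi/2 .$$

Divide the parameter square into $T_3\times T_3$ *cells*, using the same rule for angles. Cut each grid line into $T_4$ steps, where $T_3$ divides $T_4$. Identify the sides $\theta=0$ of patches with the same $x$, and the sides $\theta=\pi/2$ of patches with the same $v$. The resulting graph is the *mesh* $\mathcal M$. Its vertices include $X_3$.

A neuron *flips* on a set if $s_j$ takes both signs there. From now on, $J$ is the set of neurons that flip on $X_1$. For a radius $\tau>0$, we call the model *regular* if the following conditions hold.

- **(R1)** No $s_j$ vanishes within distance $\tau$ of a mesh vertex.
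- **(R2)** For every $D$, any two rows of $R_DU$ are linearly independent.
- **(R3)** At most one neuron flips on each edge of $X_1$, $X_3$ and $\mathcal M$. At most two flip on the boundary of each cell.
- **(R4)** For $r\in\{3,4\}$ and each $j$, there is $v_j\in V_r$ with the following property. For every $x\in X_{r-1}$, neuron $j$ does not flip on the vertices of the arc from $x$ to $\operatorname{sign}(s_j(x))\,v_j$.
- **(R5)** The set $J$ contains every $\delta$-active neuron. Any two neurons in $J$ take all four pairs of signs on $V_2$.

**Theorem 2.** *One can choose $k_r=O(\kappa^{2r}\log N)$ and $T_1,\dots,T_4,\tau^{-1}\le N^{O(\kappa^8)}$, depending only on $n,d,m,\delta$, so that the model of Theorem 1 is regular with probability at least $1-\delta$.*

The important condition is (R4). A neuron's active set may have several components, but all the points of $X_3$ at which it is active lie in one of them. The same holds for its inactive set.

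### 3.3 Towards the Span of the Hidden Features

If a function $\phi$ is affine near $y$, its *germ* $\phi_y$ is the affine function that agrees with it there. Under (R1), $d+1$ queries determine $f_y$ at any mesh vertex.

Let $\mathcal F$ be the span of the affine functions and all the features. For a set $Y$ of mesh vertices, write $\mathcal F|_Y=\{(\phi_y)_{y\in Y}:\phi\in\mathcal F\}$.

The queries determine a second space. Let $\mathcal S$ consist of all families $(\phi_y)_{y\in\mathcal M}$ of affine functions such that

$$\phi_{y'}-\phi_y\in\mathbb R\,(f_{y'}-f_y)\qquad\text{for every edge }yy'\text{ of }\mathcal M. \tag{4}$$

**Theorem 3 (Rigidity).** *For a regular model with a visible readout, $\mathcal S|_{X_3}=\mathcal F|_{X_3}$.*

Thus a single linear system reveals the span of the hidden features, however much larger $n$ is than $d$. The reason is that each cell involves only two neurons. A relation among their jumps in $\mathbb R^d$ must then also hold in $\mathbb R^n$.

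### 3.4 Towards the Hidden Optimization Problem

It remains to find the individual features within their span.

**Theorem 4.** *For a regular model, the following statements hold.*

*(a) If $Y$ is a connected subgraph of $X_1$ or $X_3$, then $\dim\mathcal F|_Y$ equals $d+1$ plus the number of neurons that flip on $Y$.*

*(b) Let $j\in J$, and consider the families in $\mathcal F|_{X_3}$ that vanish at every vertex where $s_j<0$. Their restrictions to $X_1$ are exactly the multiples of $z_j$. The same holds for $s_j>0$ and $w_j$.*

Part (a) tells us when two jumps belong to the same neuron. Part (b) then gives that neuron's two features. For an OptEq, symmetry decides which of them is the primal variable and which is the multiplier. The sign problem of feedforward extraction thereby becomes one more linear system.

**Algorithm 1: RecEq.**

**Require:** $n,d,m,\delta$ and query access to $f$.

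**Ensure:** the models described in Theorem 1.

1. Compute $f_y$ at every mesh vertex by finite differences with step $\tau$.
2. Solve Eqn (4), and restrict the solutions to $X_3$.
3. Take a walk $y_0,y_1,\dots$ of length at most $2|X_3|$ through all of $X_3$. Put $\rho(i,i')=\dim\mathcal S|_{\{y_i,\dots,y_{i'}\}}$. Call step $i$ a flip if $f_{y_i}\ne f_{y_{i-1}}$. Give each flip $i'$ the label of step $i$, where $i<i'$ is largest with $\rho(i-1,i')=\rho(i-1,i'-1)$. If there is no such $i$, give it a new label.
4. For each label, split $X_3$ into two sides by the parity of its occurrences so far along the walk. Keep the labels for which both sides meet $X_1$.
5. For each kept label $j$, compute two nonnegative features on $X_1$ by Theorem 4(b). Let $g_j$ be the one vanishing at $x_0$, and $\bar g_j$ the other.
6. Solve for a matrix $P$, a vector $p$ and affine maps $\ell,\ell_0$ such that $\bar g=Pg+\ell$ and $f=p^\top g+\ell_0$ as germs on $X_1$. Return this system with the conditions $g,\bar g\ge0$ and $g_j\bar g_j=0$.
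7. For an OptEq, find $\vartheta$ with no zero entry such that $\operatorname{diag}(\vartheta)P$ is symmetric. Exchange the pairs with $\vartheta_j<0$, and multiply the second member of each pair by $|\vartheta_j|$. Do the same with $-\vartheta$. Return one of the two resulting models, preferring one whose readout has no linear term in $x$.

## 4 Ablation Studies on the Assumptions

### 4.1 The Input Dimension

For fixed $m$ and $\delta$, Theorem 1 allows widths up to $e^{\Omega(d)}$. This range is nearly optimal, even with unlimited queries and computation.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for all $d\ge2$ and $n\ge d^{C_0d}$. Some OptEq has $\|A\|_2\le2/3$, $b=0$, a connected coupling graph and only $\frac13$-active neurons, and also has the following property. With probability at least $1/2$ over Gaussian $U$, some row of $U$ can vary in an open set without changing $z(x)$ for any $x\in\mathbb R^d$.*

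An open set of rows contains infinitely many directions. Permutation and scaling therefore cannot account for this ambiguity.

### 4.2 The Other Assumptions

Exact recovery needs some assumption on activity, since a neuron that never fires leaves no trace. It also needs some assumption on the readout, as $c=0$ shows. Connectivity is used only in Theorem 1(c). Without it, each component is recovered either as its primal problem or as its dual.

Our proof uses the independence of $U$ from the other parameters, so it does not apply to jointly trained input weights. The exponent is very large and grows as $m\to1$. We do not analyze noisy answers.

## 5 Conclusions

For contractive ReLU OptEqs with Gaussian input weights, and under the conditions of Theorem 1(c), the hidden optimization problem is determined by one output and can be computed from it in polynomial time. Rigidity replaces the removal of layers, and symmetry resolves the signs. It remains open whether the running time can be made polynomial in $1/(1-m)$, and whether a similar algorithm exists for the Gaussian kernel.

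## References

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript under double-blind review.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

L. J. Billera. The algebra of continuous piecewise polynomials. *Advances in Mathematics*, 1989.

I. A. Canales-Martínez et al. Polynomial time cryptanalytic extraction of neural network models. *EUROCRYPT*, 2024.

N. Carlini, M. Jagielski, and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.

S. Chen, A. Klivans, and R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.

R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.

A. N. Elmachtoub, T. Lin, and W. Liu. Preventing model extraction in contextual linear optimization. arXiv:2610.29918, 2026.

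J. E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

R. Kenyon and R. Pemantle. Principal minors and rhombus tilings. *Journal of Physics A*, 2014.

A. Keshavarz, Y. Wang, and S. Boyd. Imputing a convex objective function. *IEEE International Symposium on Intelligent Control*, 2011.

M. Li, Y. Wang, X. Xie, and Z. Lin. Optimization inspired multi-branch equilibrium models. *ICLR*, 2021.

S. Milli, L. Schmidt, A. Dragan, and M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

K. Rybnikov. Stresses and liftings of cell-complexes. *Discrete & Computational Geometry*, 1999.

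E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

X. Xie et al. Optimization induced deep equilibrium networks. arXiv:2105.13228, 2021.

## A Appendix

### A.1 Two Deterministic Lemmas

Let $F(q)$ be the unique solution $s$ of $s=A\sigma(s)+q$.

**Lemma 1.** *The map $F$ is $\kappa$-Lipschitz, and $\langle F(q)-F(q'),q-q'\rangle\ge\frac12\|q-q'\|^2$.*

*Proof.* The differences satisfy $\|\Delta s-\Delta q\|\le m\|\Delta s\|$. The triangle inequality gives the first claim. Squaring and using $m\le1$ gives the second. ∎

**Lemma 2.** *(a) If $D$ and $D'$ agree outside a set $K$, every row of $R_{D'}-R_D$ lies in the span of the rows of $R_D$ indexed by $K$.*

*Now suppose that they differ exactly at $j$, and let $r=e_j^\top R_D$.*

*(b) For row vectors $a,a'$, we have $a'R_{D'}-aR_D\in\mathbb Rr$ if and only if $a_l=a'_l$ for all $l\ne j$.*

*(c) We have $D'R_{D'}-DR_D=\pm(I-D'A)^{-1}e_j\,r$.*

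*Proof.* Part (a) follows from $R_{D'}-R_D=R_{D'}A(D'-D)R_D$. For (b), write

$$a'R_{D'}-aR_D=a'(R_{D'}-R_D)+(a'-a)R_D.$$

The first term lies in $\mathbb Rr$ by (a), and $R_D$ is invertible. For (c), the left side equals $(I+D'R_{D'}A)(D'-D)R_D$, and $I+D'R_{D'}A=(I-D'A)^{-1}$. ∎

### A.2 Proof of Theorem 2

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put $\mu_j=\mathbb EF_j(b+\xi)$. For any fixed unit vector $x$, the vector $Ux$ has the law of $\xi$.

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. In particular, a $\delta$-active neuron has $|\mu_j|\le\kappa\sqrt{2\log(1/\delta)}$.

**Lemma 3.** *For a fixed unit vector $x$ and a set $K$ of at most three neurons,*

$$\mathbb P\big(|s_j(x)|\le\epsilon\text{ for all }j\in K\big)\le(3\epsilon)^{|K|}.$$

*Proof.* Condition on the coordinates of $q$ outside $K$. By Lemma 1, any two values of $q_K$ in the event satisfy $\|\Delta q_K\|\le2\|\Delta s_K\|\le4\sqrt3\,\epsilon$. The event therefore lies in a cube of that side length. Finally, $4\sqrt3/\sqrt{2\pi}<3$. ∎

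In the next two lemmas, $t\ge2$, and $V$ is the set of normalized sign vectors on a block of size $k\ge(26\kappa t)^2$.

**Lemma 4.** *Let $|K|\in\{1,2\}$, and suppose that $|\mu_j|\le\kappa t$ for $j\in K$. Fix $\varepsilon\in\{\pm1\}^K$. With probability at least $1-8e^{-t^2/2}$, some $v\in V$ has $\operatorname{sign}s_K(v)=\varepsilon$.*

*Proof.* Define $H(\gamma)=\mathbb E[F_K(b+\xi)\mid\xi_K=\gamma]$. This map of $\mathbb R^K$ inherits both inequalities of Lemma 1. It is onto, since $\gamma\mapsto\gamma-\alpha(H(\gamma)-h)$ is a contraction for every $h$ and all small $\alpha>0$. Also,

$$|H_j(0)|\le|\mu_j|+\kappa\sqrt2\le2\kappa t.$$

Choose $\gamma$ with $H(\gamma)=5\kappa t\,\varepsilon$. Then $0<\|\gamma\|\le2\|H(\gamma)-H(0)\|\le20\kappa t$.

Put $e=\gamma/\|\gamma\|$ and $k'=\lfloor\|\gamma\|\sqrt{\pi k/2}\rfloor\le k$. For each coordinate $l$ of the block, let $\zeta_l=\langle U_{K,l},e\rangle$. Take $v_l=\operatorname{sign}(\zeta_l)/\sqrt k$ on the first $k'$ coordinates, and $v_l=1/\sqrt k$ on the others. Then

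$$\langle(Uv)_K,e\rangle=k^{-1/2}\Big(\sum_{l\le k'}|\zeta_l|+\sum_{l>k'}\zeta_l\Big).$$

This is a $1$-Lipschitz function of independent standard Gaussians, and its mean is within $1$ of $\|\gamma\|$. If $|K|=2$, the component of $(Uv)_K$ orthogonal to $e$ is standard Gaussian. Hence $\|(Uv)_K-\gamma\|\le3t$, except with probability $4e^{-t^2/2}$.

The vector $v$ depends only on the rows in $K$. Given these rows, the other coordinates of $Uv$ are independent standard Gaussians. So $|s_j(v)-H_j((Uv)_K)|\le\kappa t$ for all $j\in K$, except with probability $4e^{-t^2/2}$. On both events, $|s_j(v)-5\kappa t\varepsilon_j|\le4\kappa t$. ∎

**Lemma 5.** *Let $u_j$ be row $j$ of $U$, and let $v_j\in V$ have the signs of $u_j$ on the block. Fix a unit vector $x$ supported outside the block, a sign $\varepsilon$, and $\theta\in[0,\pi/2]$. Put $x_\theta=\cos\theta\,x+\varepsilon\sin\theta\,v_j$. Then*

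$$\varepsilon\big(s_j(x_\theta)-s_j(x)\big)\ge0$$

*with probability at least $1-4e^{-t^2/2}$.*

*Proof.* We may assume $\theta>0$. Except with probability $3e^{-t^2/2}$, we have $|\langle u_j,x\rangle|\le t$ and $\langle u_j,v_j\rangle\ge\sqrt{2k/\pi}-t\ge19\kappa t$. Condition on such a row. Since $1-\cos\theta\le\sin\theta$,

$$\varepsilon\big(q_j(x_\theta)-q_j(x)\big)\ge18\kappa t\sin\theta\ge2\kappa t\theta. \tag{5}$$

First hold $q_j$ at $q_j(x)$ and move the other coordinates. As a function of those coordinates of $Ux$, the value $s_j$ is a $\kappa$-Lipschitz function $\Phi$. Its argument follows $\xi_\alpha=\cos\alpha\,\xi'+\sin\alpha\,\xi''$, where $\xi'$ and $\xi''$ are independent standard Gaussian vectors. The derivative $\dot\xi_\alpha$ is standard Gaussian and independent of $\xi_\alpha$.

For smooth $\Phi$, Jensen's inequality gives the Maurey–Pisier bound (Pisier, 1986):

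$$\mathbb Ee^{\lambda(\Phi(\xi_\theta)-\Phi(\xi_0))}
\le\frac1\theta\int_0^\theta\mathbb Ee^{\lambda\theta\langle\nabla\Phi(\xi_\alpha),\dot\xi_\alpha\rangle}\,d\alpha
\le e^{\lambda^2\kappa^2\theta^2/2}.$$

The bound extends to Lipschitz $\Phi$ by mollification. So this first move decreases $\varepsilon s_j$ by at most $\kappa t\theta$, except with probability $e^{-t^2/2}$.

Now move $q_j$. By Eqn (5) and Lemma 1, this increases $\varepsilon s_j$ by at least $\kappa t\theta$. ∎

*Proof of Theorem 2.* Condition (R2) holds almost surely, since $R_D$ is invertible and $d\ge2$. We choose the parameters in order. There are fewer than twenty exceptional events below, and each is given probability at most $\delta/20$.

By Markov's inequality, we may assume $\|U\|_F^2\le20N$. Then $s(x)$ is $\Lambda$-Lipschitz, where $\Lambda=\kappa\sqrt{20N}$. Whenever we choose $t_r$, we let $k_r=\lceil26\kappa t_r\rceil^2$.

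*Block 1.* Take $t_1^2$ to be a large absolute multiple of $\log N$. By Lemma 4 and a union bound, every $\delta$-active neuron flips on $V_1$.

*Edges.* Suppose that $Q$ given curves are each cut into $T$ steps of length at most $2/T$. If two neurons flip on one edge, both have $|s_j|\le2\Lambda/T$ at its first endpoint. By Lemma 3, this happens on some edge with probability at most

$$QTn^2(6\Lambda/T)^2. \tag{6}$$

This is at most $\delta/20$ for a suitable $T$ polynomial in $Q,N,\kappa$. We choose $T_1$ in this way.

*Block 2.* Take $t_2^2$ to be a large absolute multiple of $\log(N|X_1|)$. By concentration, every neuron that flips on $X_1$ belongs to the deterministic set $\{j:|\mu_j|\le\kappa t_2\}$. Apply Lemma 4 to all pairs in this set and all pairs of signs. This gives (R5).

*Blocks 3 and 4.* Suppose that $X_{r-1}$ has been fixed. By Lemma 3, we may assume $|s_j(x)|>\epsilon$ for all $j$ and all $x\in X_{r-1}$, where $\epsilon=\delta/(60n|X_{r-1}|)$.

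Apply Lemma 5 to all such $j$ and $x$, both signs, and a grid of angles with spacing at most $\epsilon/\Lambda$. The number of applications does not depend on $k_r$. It therefore suffices to take $t_r^2$ to be a large absolute multiple of $\log(N\kappa|X_{r-1}|)$.

On the arc in (R4), we then have $\operatorname{sign}(s_j(x))\,s_j>\epsilon$ at every grid angle. The Lipschitz bound preserves the sign on the whole arc. We carry out this step for $r=3$, choose $T_2$ by Eqn (6), and then carry it out for $r=4$.

*The mesh.* Each cell has diameter at most $4/T_3$. By Lemma 3, three neurons flip on some cell boundary with probability at most

$$|X_3||V_4|\,T_3^2\,n^3(12\Lambda/T_3)^3.$$

Choose $T_3$ to make this at most $\delta/20$, and then choose $T_4$ by Eqn (6). This gives (R3). Finally, use Lemma 3 to choose a rational $\tau$ so that $|s_j|>2\Lambda\tau$ at all mesh vertices. This gives (R1).

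Each block multiplies the logarithm of the number of points by $O(\kappa^2)$. Each subdivision increases that number only polynomially. The stated bounds follow. ∎

### A.3 Proof of Theorem 3

Let $D_y$ be the pattern at $y$, and regard $q$ as an affine function of the input. On an edge $yy'$ with no flip, the germs of every member of $\mathcal F$ are equal.

Suppose instead that neuron $j$ flips, and put $r=e_j^\top R_{D_y}$. By Lemma 2(c), the jump of every $z_l$ is a multiple of $rq$. By visibility, the jump of $f$ is a nonzero multiple of $rq$. Eqn (3) shows that the $z_l$ and the affine functions span $\mathcal F$. Hence the germs of every member of $\mathcal F$ satisfy Eqn (4).

Conversely, let $(\phi_y)\in\mathcal S$.

*Lifting the jumps.* On each oriented edge, write

$$\phi_{y'}-\phi_y=\omega_{yy'}\,q.$$

Here $\omega_{yy'}\in\mathbb R\,e_j^\top R_{D_y}$ if $j$ flips, and $\omega_{yy'}=0$ if no neuron flips. By (R2), this row vector is unique. By Lemma 2(a), both endpoints define the same line, so $\omega_{y'y}=-\omega_{yy'}$.

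*The lifted jumps balance.* Let $\omega$ be their sum around a cell. The differences of the $\phi_y$ telescope, so $\omega U=0$.

Let $D$ be the pattern at one boundary vertex. By (R3), all boundary patterns agree with $D$ outside a set $K$ of at most two neurons. By Lemma 2(a), $\omega$ lies in the span of the rows of $R_D$ indexed by $K$. Condition (R2) now gives $\omega=0$.

*Integrating.* The grid of a patch is a planar graph whose cycle space is generated by its cell boundaries. So there are row vectors $\psi_y$ on the patch with $\psi_{y'}-\psi_y=\omega_{yy'}$.

The side $\varphi=\pi/2$ consists of copies of $o$ and has no flips. Normalize $\psi=0$ there. Patches that share a side then assign the same values to it, so $\psi$ is defined on the whole mesh.

The sides $\varphi=\pi/2$ together form a connected subgraph, on which $\phi_y$ is a single affine function $\ell$. Consequently,

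$$\phi_y=\ell+\psi_yq\qquad\text{for all }y\in\mathcal M.$$

*Reading the coefficients.* Write $\psi_y=a_yR_{D_y}$. By Lemma 2(b), the coordinate $a_{y,j}$ is constant along every edge on which $j$ does not flip.

Let $v_j\in V_4$ be given by (R4), and let $\alpha_j^\pm$ be the value of this coordinate at $\pm v_j$. For $x\in X_3$, the arc in (R4) is the side $\varphi=0$ of a patch. Hence $a_{x,j}=\alpha_j^+$ when $s_j(x)>0$, and $a_{x,j}=\alpha_j^-$ when $s_j(x)<0$.

Since $R_{D_x}q$ is the germ of $s$ at $x$, it follows that $\phi_x$ is the germ of

$$\ell+\sum_j(\alpha_j^+z_j-\alpha_j^-w_j).$$

This function belongs to $\mathcal F$ and does not depend on the choice of $x$. ∎

### A.4 Proof of Theorem 4

Fix a vertex $y_*$ with pattern $D$, and put $E=2D-I$. Let $g_j$ be the feature of neuron $j$ that vanishes near $y_*$, and let $\bar g_j$ be the other feature. Since $s=z-w$, we have $z=Ds+g$ and $\bar g=g+Es$. The linear equations in (3) are thus equivalent to

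$$\bar g=g+ER_D(Ag+q). \tag{7}$$

In particular, every member of $\mathcal F$ has the form $\phi=\ell+\sum_j\gamma_jg_j$ with $\ell$ affine.

**Lemma 6.** *Let $Y$ be a connected subgraph of $X_1$ or $X_3$ containing $y_*$. Then $\phi$ has zero germs on $Y$ if and only if $\ell=0$ and $\gamma_j=0$ for every neuron that flips on $Y$.*

*Proof.* If $j$ does not flip on $Y$, then $g_j$ has zero germs there. This proves sufficiency.

Conversely, the germ of $\phi$ at $y_*$ is $\ell$, so $\ell=0$. At any $y\in Y$, we have $\phi_y=a_yR_{D_y}q$. Here $a_{y,j}=\pm\gamma_j$ if $s_j(y)$ and $s_j(y_*)$ have different signs, and $a_{y,j}=0$ otherwise.

Across an edge where $j$ flips, Lemma 2(b) shows that $a_yR_{D_y}$ changes by a multiple of $e_j^\top R_{D_y}$. Both germs are zero, so (R2) forces this multiple to vanish. Across the other edges, nothing changes.

By connectivity, $a_yR_{D_y}$ is constant on $Y$. It is zero at $y_*$, so $a_y=0$ throughout $Y$. ∎

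Part (a) follows immediately.

For (b), let $v_j\in V_3$ be given by (R4). Let $Y$ be the union of the arcs from the points of $X_2$ with $s_j<0$ to $-v_j$. Then $Y$ is connected, and $s_j<0$ on $Y$. Since $j\in J$, we can choose $y_*\in Y\cap X_1$. By (R5), every other neuron of $J$ flips on $Y$.

By Lemma 6, a member of $\mathcal F$ with zero germs on $Y$ has the form

$$\gamma_jz_j+\sum_{l\notin J}\gamma_lg_l.$$

Each $g_l$ with $l\notin J$ has zero germs on $X_1$, so the restriction is a multiple of $z_j$. Conversely, $z_j$ has zero germs wherever $s_j<0$. The argument for $w_j$ uses $+v_j$ and is otherwise the same. ∎

### A.5 Proof of Theorem 1

Assume that the model is regular, as Theorem 2 allows. The mesh has $N^{O(\kappa^8)}$ vertices. Every step is a graph traversal or linear algebra of polynomial size, which gives the resource bounds.

*Part (a).* By Theorem 3, Step 2 computes $\mathcal F|_{X_3}$. By visibility, (R2) and (R3), the germ of $f$ changes along an edge of $X_3$ exactly when a neuron flips.

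By Theorem 4(a), the equality $\rho(i-1,i')=\rho(i-1,i'-1)$ says that the neuron of step $i'$ also flips in one of the steps $i,\dots,i'-1$. The largest such $i$ is its previous flip. So the labels are correct, and Step 4 finds $J$ together with each neuron's two sides. Step 5 then finds its two features up to positive factors.

Take $y_*=x_0$ in Eqn (7). Freezing neuron $l$ amounts to setting $g_l=0$ and dropping the equation for $\bar g_l$. For $l\notin J$, the germs of $g_l$ vanish on $X_1$. Hence the true germs on $X_1$ satisfy the equations and readout formula of the frozen model.

By Lemma 6, the $g_j$ with $j\in J$ are linearly independent on $X_1$ modulo affine functions. Step 6 therefore has a unique solution, and this solution is the frozen model.

*Part (b).* In its original coordinates, the frozen system is $w_J=Mz_J-q'(x)$ with $q'$ affine. The matrix $M$ is a Schur complement of a principal submatrix of $I-A$, so it is symmetric positive definite.

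The matrix $\operatorname{diag}(\vartheta)P$ is symmetric exactly when the form

$$\sum_{j\in J}\vartheta_j(g_j\bar g'_j-\bar g_jg'_j)$$

vanishes on the subspace $\{\bar g=Pg\}$. In the original coordinates, this subspace is $\{w_J=Mz_J\}$, and the form is

$$\sum_{j\in J}\vartheta_j\nu_j(z_jw'_j-w_jz'_j).$$

Here $\nu_j>0$ if $g_j$ is a multiple of $z_j$, and $\nu_j<0$ otherwise. So the condition is that $\operatorname{diag}(\vartheta_j\nu_j)M$ be symmetric. Equivalently, $\vartheta_j\nu_j$ is constant on each component of the graph of $M$.

The solution space thus has a basis with disjoint supports covering $J$. Row reduction finds this basis, and the sum of its vectors has no zero entry.

On a component with a positive constant, Step 7 puts every pair in the order $(z_j,w_j)$. On a component with a negative constant, it puts every pair in the order $(w_j,z_j)$. The new matrix on that component is $\lambda TMT$ or $\lambda TM^{-1}T$, respectively, with $\lambda>0$ and $T$ positive diagonal.

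The full matrix $\hat M$ is therefore symmetric positive definite. Divide all multipliers by its trace, so that $0\prec\hat M\preceq I$. Then $I-\hat M$ is positive semidefinite with norm below one, and the system is an OptEq. Any linear term $h(x)$ in its readout equals $\sigma(h(x))-\sigma(-h(x))$ and needs two more neurons.

*Part (c).* Now $J$ contains all neurons, $M=I-A$, and $\vartheta$ is unique up to a scalar. One of the two candidates has variables proportional to the $z_j$. It has the stated objective and readout, with no linear term in $x$.

The other candidate has variables proportional to the $w_j$. Its readout is

$$c^\top M^{-1}w+c^\top M^{-1}(Ux+b)+b_c.$$

Since $c\ne0$, we have $c^\top M^{-1}U\ne0$ almost surely. Step 7 therefore selects the first candidate. ∎

*Proof of Corollary 1.* On the success event, no neuron outside $J$ is $\delta$-active. A neuron that is not $\delta$-active has different signs at $x$ and $x_0$ with probability at most $2\delta$. If no such neuron does, the equilibrium at $x$ also solves the frozen model, so $f^J(x)=f(x)$. ∎

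*Proof of Remark 1.* The proof of Theorem 2 gives $|s_j|>\Lambda\tau$ within distance $\tau$ of every mesh vertex. For $C$ large enough, rounding changes these values by less than $\Lambda\tau$. So (R1) and (R3)–(R5) persist.

Condition (R2) and $c^\top(I-A)^{-1}U\ne0$ follow from the nonvanishing of at most $n^22^n$ nonzero polynomials of degree at most two in $U$. With $B$ binary places, the entries are independent and have atoms of mass at most $2^{-B}$. By the Schwartz–Zippel lemma, each polynomial vanishes with probability at most $2^{1-B}$.

Finally, all answers are rationals of polynomial length, and exact linear algebra over $\mathbb Q$ takes polynomial time. ∎

### A.6 Proof of Theorem 5

Split the neurons into $\Omega(n/d)$ groups, each with one hub and at least $2500d$ leaves. Put $1/3$ on the diagonal of $A$. In a group with $k$ leaves, join the hub to each leaf with weight $-1/(3k)$. Join the hubs in a path with weights $-1/12$.

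The stars together have norm at most $1/6$, and so does the path. Hence $0\preceq A\preceq\frac23I$, and the coupling graph is connected.

*Activity.* With $b=0$, the equilibrium satisfies

$$z_i=\tfrac32\,\sigma\Big(q_i+\sum_{j\ne i}A_{ij}z_j\Big)\le\tfrac32\,\sigma(q_i).$$

So each neuron is off with probability at least $1/2$. It is on whenever $q_i$ exceeds

$$Z_i=\tfrac32\sum_{j\ne i}|A_{ij}|\,\sigma(q_j).$$

For a unit input, $Z_i$ is independent of $q_i$ and has mean at most $\frac32\cdot\frac12\cdot(2\pi)^{-1/2}<0.3$. The Gaussian tail is convex on $[0,\infty)$. By Jensen's inequality, the neuron is on with probability at least $\mathbb P(\mathcal N(0,1)>0.3)>1/3$.

*An invisible hub.* Consider a group with hub row $u_0$ and leaf rows $u_1,\dots,u_k$. Symmetrization and the contraction inequality give

$$\mathbb E\sup_{\|x\|=1}\Big|\frac1k\sum_{l=1}^k\sigma(\langle u_l,x\rangle)-\frac1{\sqrt{2\pi}}\Big|\le4\sqrt{d/k}\le0.08.$$

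By Markov's inequality, with probability at least $1/2$ the average is at least $0.2\|x\|$ for every $x$. Independently, $\|u_0\|<0.1$ with probability at least $(0.07/\sqrt d)^d$. The groups are independent. For $C_0$ large enough, some group therefore satisfies both events with probability at least $1/2$.

Delete that group's hub and solve the remaining model. Its leaves are now uncoupled, so $z_l=\frac32\sigma(\langle u_l,x\rangle)$. The preactivation of the deleted hub is at most

$$\langle u_0,x\rangle-\frac1{2k}\sum_{l=1}^k\sigma(\langle u_l,x\rangle)\le(\|u_0\|-0.1)\|x\|\le0.$$

Setting the hub to zero thus gives the unique equilibrium of the full model. This equilibrium is the same for every $u_0$ in the open ball of radius $0.1$. ∎
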